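# Openness and Slowly Changing Letters in One Variable TPTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed Propositional Temporal Logic with one freeze variable (1-TPTL) extends Metric Temporal Logic. Krishna, Madnani, Nag and Pandya showed that it remains undecidable when all guards are topologically open. We determine how far this lower bound extends over finite timed words.

It holds over every set of untimed words with unboundedly many changes of letter, such as $(ab)^+$. One proposition, the constants $\pm1$ and the two non-strict eventuality modalities suffice. Under the same restrictions the future fragment is $\mathbf F_{\omega^\omega}$-hard.

It fails once the number of changes per time unit is bounded. Open 1-TPTL with until, since and arbitrary adjacency is then EXPSPACE-complete, although events may still be arbitrarily dense. This decidability is lost, even over a one-letter alphabet, if one allows punctual guards, a second variable, or a parity test.

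## 1. Introduction

Metric Temporal Logic (MTL) attaches time intervals to the until and since modalities of LTL. Its satisfiability problem is undecidable [3]. Over finite timed words, decidability returns if punctual intervals are forbidden [2], if the past is dropped [17], or if punctual intervals are confined to one direction [16]. One can also restrict the models, by bounding the number of events per time unit [20, 8].

Timed Propositional Temporal Logic (TPTL) [4] stores the current time in a variable and tests it later. Even with one variable, a formula can locate the last event before a deadline by using the two *adjacent* guards $T-x<1$ and $T-x>1$. Forbidding adjacency makes 1-TPTL EXPSPACE-complete [11].

Krishna, Madnani, Nag and Pandya [12] proved that 1-TPTL stays decidable when adjacency is allowed in one direction. They also studied the *open* fragment $\mathsf{OpTPTL}^1$, which cannot express punctuality. They showed that it is undecidable and that its future fragment is not primitive recursive, and concluded that openness does not make satisfiability easier.

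Their encoding writes a counter as a long word $(a_jb_j)^c$ inside one time unit. We ask whether such words are needed. They are, and without them openness makes the difference between undecidability and EXPSPACE. For a language $R$ of untimed words, *satisfiability over $R$* asks for a finite model whose untimed word is in $R$.

**Theorem 1.1.** *Let $R$ be an infinite regular language. Satisfiability of $\mathsf{OpTPTL}^1$ over $R$ is EXPSPACE-complete if the number of changes of letter in the words of $R$ is bounded, and undecidable otherwise. For unrestricted 1-TPTL it is undecidable in both cases.*

This follows from the first two of our three contributions.

1. **Lower bounds (Section 3).** Over any $R$ with unboundedly many changes, we prove undecidability with one proposition, the constants $\pm1$, and no next or until. For the future fragment we raise the lower bound of [12] to $\mathbf F_{\omega^\omega}$, which is optimal for regular $R$. With punctual guards, two variables, or a parity test, no proposition is needed.

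2. **The limit of the lower bound (Section 4).** If letters change at most $B$ times per time unit, $\mathsf{OpTPTL}^1$ is EXPSPACE-complete. The upper bound covers all of 1-TPTL if we also bound the rate of events lying at an integer distance from another event. The proof thins a model to exponentially many events per time unit. An example shows that no polynomial bound is possible.

3. **Elimination of adjacency (Section 4.3).** On words with slowly changing letters and no integer distances, every 1-TPTL formula has a non-adjacent equivalent. For open formulae this extends the decidability theorem of [12]: subformulae that mention only slow propositions may be adjacent in both directions.

The closest earlier lower bounds, besides [12], are the following. The non-primitive recursive bound for open formulae already appears in the full version of [13], which also proves $\mathbf F_{\omega^\omega}$-hardness of MITL with modulo counting. Lower bounds without next are known for MTL with punctual intervals [15] and for freeze logic over data words [7]. Universality of timed automata is undecidable over one letter [1].

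We borrow several ideas. Henzinger and Raskin [10] replaced exact copying by copying into open slots, and the use of the last event before a deadline is from [12]. Insertion errors were used for MTL in [17], and order-preserving maps simulate faulty channels in [9].

The closest upper bounds are those for bounded variability [20, 8]. On timed words these require a bound on the number of *events*. We bound only the number of *changes*, which by Theorem 3.3 is not enough for 1-TPTL in general.

## 2. Preliminaries

Fix a finite set $\Sigma$ of propositions. A *timed word* is a finite nonempty sequence $\rho=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ with $\sigma_i\subseteq\Sigma$ and $0=\tau_1\le\dots\le\tau_n$. Its positions are also called *events*, and $\sigma_1\cdots\sigma_n$ is its *untimed word*.

A *change* is a position $i>1$ with $\sigma_i\ne\sigma_{i-1}$. The word is *$B$-slow* if every closed time interval of length 1 contains at most $B$ changes. We write $u\sqsubseteq v$ if $u$ is a subsequence of $v$.

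### 2.1 Linear Temporal Logic

We use strict until $\mathsf U$ and strict since $\mathsf S$. The derived modalities are next $\mathsf O$, previous $\bar{\mathsf O}$, the future modalities $\Diamond,\Box$, and the past modalities $\bar\Diamond,\bar\Box$. The superscript $\mathsf{ns}$ denotes the non-strict version, which includes the present position.

By Kamp's theorem (see [18]), every first-order formula over finite words with one free variable can be effectively translated into LTL. We also need a stuttering principle in the style of [14].

**Lemma 2.1.** *Let $\theta$ be an LTL formula of modal depth at most $d$, and let $e,e'\ge 2d+1$. Replacing a factor $a^e$ by $a^{e'}$ does not affect the truth of $\theta$ at any position outside that factor.*

*Proof.* Suppose that positions $k-d,\dots,k+1+d$ of $u$ carry the same letter. Let $u'$ be obtained by merging positions $k$ and $k+1$, and let $\pi$ be the induced map on positions. It suffices to show that, for depth at most $d$ and all $i$, we have $u,i\models\theta$ iff $u',\pi(i)\models\theta$.

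We use induction on $d$; the case $d=0$ is immediate. Apply the hypothesis at $k-1$, $k$ and $k+1$ to the arguments of an until or since. Their truth values are constant on $k-1,\dots,k+2$ and are preserved by $\pi$. So the sequences of their values strictly after $i$ and strictly after $\pi(i)$ differ by at most one repeated entry. The same holds before $i$ and $\pi(i)$. Such a repetition affects neither modality. ∎

### 2.2 Timed Propositional Temporal Logic

TPTL extends LTL by freeze quantifiers $x.\varphi$ and guards $T-x\in I$, where $I$ is an interval with endpoints in $\mathbb Z\cup\{\pm\infty\}$. At position $i$, the quantifier assigns $\tau_i$ to $x$, and the guard tests whether $\tau_i-x\in I$. Constants are written in binary. A *model* of a closed formula satisfies it at position 1. The logic 1-TPTL has one variable, so each of its subformulae $x.\theta$ is closed.

Following [12], a formula is *open* if its guards have open intervals under an even number of negations and closed intervals under an odd number. The open formulae of 1-TPTL form $\mathsf{OpTPTL}^1$.

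In negation normal form, a freeze quantifier is *adjacent at* an integer $k\neq0$ if $k$ is both a supremum and an infimum of intervals in the guards that it binds. A formula is *non-adjacent* if this never happens. It is *partially adjacent* if all such $k$ have the same sign.

**Theorem 2.2** ([12, Theorem 4.1])**.** *Satisfiability of partially adjacent 1-TPTL over finite timed words is decidable.*

### 2.3 Openness and Ties

For the formula under discussion, let $K\ge1$ be the least integer bounding the absolute values of its constants. An event is *tied* if another event lies at one of the distances $0,1,\dots,K$ from it. A word is *tie-free* if it has no tied events.

Let $\varphi^\circ$ be obtained from $\varphi$ by replacing each interval by its interior under an even number of negations, and by its closure under an odd number.

**Lemma 2.3.** *Let $\varphi$ be a closed TPTL formula.*

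1. *The formula $\varphi^\circ$ is open and implies $\varphi$. If no guard has the endpoint $0$, the two agree on tie-free words.*
2. *If $\varphi$ is open and has a model $\rho$, it has a tie-free model with the same untimed word. This model can be chosen $B$-slow if $\rho$ is.*

*Proof.* A formula is monotone in its evenly negated guards and antitone in the others. Each guard is evaluated on differences $\tau_j-\tau_i$. On a tie-free word such a difference is never a nonzero constant of $\varphi$. This proves (1).

For (2), a small enough perturbation of the timestamps keeps true open guards true and false closed guards false. It also preserves $B$-slowness, which says that any $B+1$ changes span more than one time unit. Tie-free timings are dense among all timings. ∎

## 3. Satisfiability Checking with Unboundedly Many Changes

In this section the non-strict modalities count as primitive. The class $\mathbf F_{\omega^\omega}$ is the hyper-Ackermannian complexity class of [19].

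**Theorem 3.1.** *Let $R$ be any language over $2^\Sigma$ whose words have unboundedly many changes. Consider satisfiability over $R$ of $\mathsf{OpTPTL}^1$ formulae with one proposition.*

1. *With $\Diamond^{\mathsf{ns}}$ as the only modality and $1$ as the only constant, it is $\mathbf F_{\omega^\omega}$-hard.*
2. *With the modalities $\Diamond^{\mathsf{ns}},\bar\Diamond^{\mathsf{ns}}$ and the constants $\pm1$, it is undecidable.*

For regular $R$ the first bound is tight. Future 1-TPTL translates into one-clock alternating timed automata [13], whose emptiness problem is in $\mathbf F_{\omega^\omega}$ [19].

### 3.1 Channel Machines

A *channel machine* over an alphabet $\Gamma$ has finitely many transitions $t=(q,\alpha,\beta,q')$, with $\alpha,\beta\in\Gamma\cup\{\varepsilon\}$. Such a transition moves from state $q$ to state $q'$, reads $\alpha$, and writes $\beta$. Two distinguished transitions $t_{\rm in}$ and $t_{\rm fin}$ neither read nor write. No transition enters the source of $t_{\rm in}$ or leaves the target of $t_{\rm fin}$.

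A *computation* is a path $t_1\cdots t_L$ from $t_1=t_{\rm in}$ to $t_L=t_{\rm fin}$, together with words $z_1,\dots,z_L\in\Gamma^*$ such that
$$z_1=z_L=\varepsilon,\qquad z_j\beta_j\sqsubseteq\alpha_{j+1}z_{j+1}\quad(1\le j<L).$$
Here $t_j$ reads $\alpha_j$ and writes $\beta_j$. The computation is *exact* if every $\sqsubseteq$ is an equality.

Exact computations are the runs of a machine with a perfect queue. A general computation, read backwards with all words reversed, is a run of a lossy channel machine. The known results on reachability for these two models therefore take the following form.

**Theorem 3.2** ([5, 6])**.** *The existence of an exact computation is undecidable. The existence of a computation is $\mathbf F_{\omega^\omega}$-hard.*

### 3.2 Proof of Theorem 3.1

Since $\Sigma$ is finite, some proposition changes its value unboundedly often in the words of $R$. Call it $\gamma$. We cannot choose the untimed word, so we store the computation in the timestamps.

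**(1) Two monotone maps.** In any timed word, let $f(i)$ be the last position with timestamp less than $\tau_i+1$. Let $g(i)$ be the first position with timestamp greater than $\tau_i-1$. Both maps are total and weakly increasing, $f(i)\ge i$, and
$$g(j)\le i\iff j\le f(i).\tag{$*$}$$
Write $\nu$ for the guard $T-x<1$ and $\bar\nu$ for $T-x>-1$. For closed $\psi$, put
$$\rhd\psi=x.\Diamond^{\mathsf{ns}}\big(\nu\wedge\Box^{\mathsf{ns}}(\nu\to\psi)\big),\qquad
\lhd\psi=x.\bar\Diamond^{\mathsf{ns}}\big(\bar\nu\wedge\bar\Box^{\mathsf{ns}}(\bar\nu\to\psi)\big).$$
At position $i$, these say that $\psi$ holds at $f(i)$ and at $g(i)$, respectively.

**(2) Marks.** Let $\#\notin\Gamma$. Each transition $t=(q,\alpha,\beta,q')$ has its own *marks*. A mark has a rank, and may have an input symbol and an output symbol.

| Rank | Marks | Input | Output | Present when |
|---|---|---|---|---|
| 0 | the head $h_t$ | none | none | always |
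| 1, 2, 3 | one read mark per rank | $\#,\alpha,\#$ | none | $\alpha\ne\varepsilon$ |
| 4 | one keep mark per $a\in\Gamma\cup\{\#\}$ | $a$ | $a$ | $t\notin\{t_{\rm in},t_{\rm fin}\}$ |
| 5, 6, 7 | one write mark per rank | none | $\#,\beta,\#$ | $\beta\ne\varepsilon$ |

Number all marks $1,\dots,s$. Give the $k$-th mark the *code* $11\,0^k\,1\,0^{s+1-k}$, of length $M=s+4$.

A position $i$ *carries* a mark if the truth values of $\gamma$ at $f(i),f^2(i),\dots,f^M(i)$ spell its code. We identify the mark with the conjunction of formulae $\rhd^n\gamma$ and $\rhd^n\neg\gamma$ that says so. A position carries at most one mark. If it carries one, then $f(i)>i$, because no code is constant.

Let $\mathsf{in}_a$ and $\mathsf{out}_a$ be the disjunctions of the marks with input $a$ and with output $a$, respectively.

**(3) The formulae.** The first formula starts the computation:
$$\varphi_1=\Diamond^{\mathsf{ns}}h_{t_{\rm in}}.$$
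The second describes the positions $i,\dots,f(i)$ when $i$ carries $h_t$. All marks there belong to $t$, all marks of $t$ of rank other than 4 occur, and ranks do not decrease. It is $\varphi_2=\bigwedge_t\Box^{\mathsf{ns}}(h_t\to x.\theta_t)$, where
$$\theta_t=\bigwedge_{\mu\text{ not of }t}\neg\Diamond^{\mathsf{ns}}(\mu\wedge\nu)\;\wedge\bigwedge_{\substack{\mu\text{ of }t\\ \operatorname{rank}\mu\ne4}}\Diamond^{\mathsf{ns}}(\mu\wedge\nu)\;\wedge\bigwedge_{\operatorname{rank}\mu>\operatorname{rank}\mu'}\neg\Diamond^{\mathsf{ns}}\big(\mu\wedge\Diamond^{\mathsf{ns}}(\mu'\wedge\nu)\big).$$
The remaining formulae link consecutive steps:
$$\varphi_3=\bigwedge_{t\ne t_{\rm fin}}\Box^{\mathsf{ns}}\Big(h_t\to\rhd^M\bigvee_{t'\text{ can follow }t}h_{t'}\Big),$$
$$\varphi_4=\bigwedge_a\Box^{\mathsf{ns}}(\mathsf{out}_a\to\rhd^M\mathsf{in}_a),\qquad
\varphi_5=\bigwedge_a\Box^{\mathsf{ns}}(\mathsf{in}_a\to\lhd^M\mathsf{out}_a).$$

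Put $\Phi=\varphi_1\wedge\dots\wedge\varphi_4$ and $\Psi=\Phi\wedge\varphi_5$. Both have polynomial size. We prove two claims.

- Every model of $\Phi$ yields a computation, which is exact if the model satisfies $\Psi$.
- Every computation yields a tie-free model of $\Phi$ over $R$, which satisfies $\Psi$ if the computation is exact.

By Lemma 2.3(1) and Theorem 3.2, the open formulae $\Phi^\circ$ and $\Psi^\circ$ then prove the theorem.

**(4) From a model to a computation.** Let $F=f^M$ and $G=g^M$. Choose $p_1$ carrying $h_{t_{\rm in}}$. While $p_j$ carries a head $h_{t_j}$ with $t_j\ne t_{\rm fin}$, put $p_{j+1}=F(p_j)$. By $\varphi_3$, this position carries the head of a transition $t_{j+1}$ that can follow $t_j$. The positions strictly increase, so the process ends with $t_L=t_{\rm fin}$.

For a word $u$ over $\Gamma\cup\{\#\}$, obtain $\operatorname{red}(u)$ by contracting each maximal run of equal symbols to one symbol and then erasing $\#$.

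Suppose that a weakly increasing, symbol-preserving map sends the positions of $u$ into those of $v$. Then $\operatorname{red}(u)\sqsubseteq\operatorname{red}(v)$. Indeed, representatives of consecutive runs of $u$ have different symbols, so their images lie in different runs of $v$, in the same order.

Let $U_j$ and $V_j$ be the words of input and of output symbols in the interval $[p_j,f(p_j)]$. Let $z_j$ be the reduction of the word spelled by its keep marks. By $\varphi_2$,
$$\operatorname{red}(U_j)=\alpha_jz_j,\qquad\operatorname{red}(V_j)=z_j\beta_j,\qquad z_1=z_L=\varepsilon.$$
Since $F$ commutes with $f$, it maps $[p_j,f(p_j)]$ into $[p_{j+1},f(p_{j+1})]$. Hence $\varphi_4$ gives $z_j\beta_j\sqsubseteq\alpha_{j+1}z_{j+1}$, and we have a computation.

Now assume $\varphi_5$. A head has no input symbol, so every position $y$ contributing to $U_{j+1}$ satisfies $F(p_j)<y\le F(f(p_j))$. Applying $(*)$ $M$ times gives $p_j<G(y)\le f(p_j)$. Thus $G$ maps $U_{j+1}$ into $V_j$, preserving symbols. This gives the reverse embedding, so the computation is exact.

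Nothing in this step depends on what the closed formula $\gamma$ is.

**(5) From a computation to a model.** Fix embeddings $z_j\beta_j\sqsubseteq\alpha_{j+1}z_{j+1}$, and identify each occurrence of a letter with its image. Call the resulting classes *messages*. Order the messages linearly so that each word $\alpha_jz_j\beta_j$ lists its messages in increasing order. This can be done by induction on $j$: the inherited messages are already correctly ordered, and the new ones are inserted among them.

Form a grid with rows $0,\dots,LM$ and columns $0,\dots,C$. Column 0 is reserved for heads. The messages receive three consecutive columns each, in the chosen order. In row $(j-1)M$, place the following marks of $t_j$:

- the head, in column 0;
- the three read marks, in the columns of $\alpha_j$;
- the keep marks $\#,a,\#$, in the columns of each message $a$ of $z_j$;
- the three write marks, in the columns of $\beta_j$.

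Next assign a bit to each grid point. If $(n,c)$ has a mark, write its code in $(n+1,c),\dots,(n+M,c)$. All other bits are 0. In particular, the first and last rows contain only zeros.

List the bits row by row. Choose $w\in R$ in which $\gamma$ changes often enough for this list to be a subsequence of its truth values. Cut $w$ after each matched letter. This assigns to each grid point a nonempty *group* of consecutive events, whose last event has the required bit.

Choose $\eta>0$ with $(2C+3)\eta<1/2$. Give the events of group $(n,c)$ increasing, distinct timestamps in
$$n(1-\eta)+2c\eta+[0,\eta/2),$$
starting the word at time 0. Append the unused suffix of $w$, with a gap of 2 before each of its events.

Events in one row are less than 1 apart. Events whose rows differ by at least two are more than 1 apart. The distance from an event of $(n,c)$ to an event of $(n+1,c')$ differs by less than $\eta/2$ from
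$$1+\big(2(c'-c)-1\big)\eta.$$
So it is below 1 if $c'\le c$, and above 1 otherwise. The word is therefore tie-free, and for $n<LM$:

- $f$ sends every event of $(n,c)$ to the last event of $(n+1,c)$;
- $g$ sends every event of $(n+1,c)$ to the first event of $(n,c)$.

The map $f$ sends the whole last row to its last event, which has bit 0. It fixes each appended event, so those events carry no marks.

An event of $(n,c)$ thus reads the next $M$ bits of column $c$, padded with zeros. In a column, the factor $11$ occurs only at the start of a code. Hence each event carries exactly the mark, if any, that we placed at its grid point.

The interval from a head to its $f$-image consists of the rest of its row and one unmarked group. So $\varphi_1,\varphi_2,\varphi_3$ hold. Every message of $z_j\beta_j$ occupies the same columns in $\alpha_{j+1}z_{j+1}$, which gives $\varphi_4$. In an exact computation the converse also holds, which gives $\varphi_5$. ∎

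### 3.3 Formulae Without Propositions

The proposition $\gamma$ only supplied one bit per grid point. Three small extensions of the logic can supply that bit themselves.

Let $\mathsf{even}$ be an atom that holds when the number of later events is even. It is expressible with the automata modalities used in [12].

**Theorem 3.3.** *Over every infinite language $R$, satisfiability of formulae without propositions is undecidable for:*

1. *1-TPTL;*
2. *open TPTL with two variables;*
3. *$\mathsf{OpTPTL}^1$ extended with $\mathsf{even}$.*

*Proof.* We replace $\gamma$ in $\Psi$ by a closed formula. Step (4) is unaffected. In step (5) any sufficiently long $w\in R$ will do, and we need only realise the bits.

(1) Use the guards $T-x\le1$ and $T-x\ge-1$ for $\nu$ and $\bar\nu$, and redefine $f,g$ accordingly. Property $(*)$ and step (4) remain valid. Put $\gamma=x.\bar\Diamond(T-x\in[-1,-1])$.

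Use groups of one event, and place $(0,c)$ at time $c\eta$. Choose $\eta'>0$ with $LM\eta'<\eta$. Place $(n+1,c)$ at distance $1$ from $(n,c)$ if its bit is 1, and at distance $1-\eta'$ otherwise. The distance from $(n,c)$ to $(n+1,c')$ is then below 1 for $c'<c$ and above 1 for $c'>c$. So $f$ and $g$ act as before, and $\gamma$ gives the required bits.

(2) Put $\gamma=y.\bar{\mathsf O}\,x.\Diamond(T-x>1\wedge T-y<1)$. At a position $i>1$ of a tie-free word, it says that $f(i-1)\ne f(i)$. Use the timing of step (5), with a group of one event for bit 1 and a group of two events for bit 0.

The map $f$ is constant on each group, and it separates different groups outside the last row. Bit 1 occurs in neither the first nor the last row. So $\gamma$ has the required value at the last event of each group. Now pass to $\Psi^\circ$.

(3) Put $\gamma=\mathsf{even}$. Its value alternates along $w$ and does not depend on the timestamps. Step (5) and Lemma 2.3 apply unchanged. ∎

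## 4. Satisfiability Checking over Slow Words

**Theorem 4.1.** *Let the bound $B$ be given in binary.*

1. *It is decidable in EXPSPACE whether a 1-TPTL formula has a $B$-slow model with at most $B$ tied events in each closed interval of length 1.*
2. *It is decidable in EXPSPACE whether an $\mathsf{OpTPTL}^1$ formula has a $B$-slow model.*
3. *Over every infinite language $R$, satisfiability of $\mathsf{OpTPTL}^1$ formulae without propositions is EXPSPACE-hard.*

*Statements (1) and (2) also hold over any fixed regular language $R$.*

Taking $R=a^+$ in (3) shows that the problem in (2) is EXPSPACE-complete already for $B=0$. Neither bound in (1) can be dropped. The models built for Theorem 3.1 are tie-free, and those for Theorem 3.3(1) over $a^+$ have no changes.

If the words of $R$ have at most $B$ changes, then all their timings are $B$-slow. Theorems 3.1, 3.3 and 4.1 therefore give Theorem 1.1.

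### 4.1 Proof of Theorem 4.1

We show that if the letters change slowly, then so does every closed subformula. Most events can then be deleted.

Fix a 1-TPTL formula $\varphi$, which we may assume begins with a freeze quantifier. List its freeze subformulae, inner ones first, as
$$\psi_1=x.\theta_1,\quad\dots,\quad\psi_r=x.\theta_r=\varphi.$$
Put $m=2|\varphi|+1$. The *region* of a real number is the outcome of comparing it with each of $-K,\dots,K$.

For a position $i$ of $\rho$, define an untimed word $W_l(i)$. Its $j$-th letter records $\sigma_j$, the truth values of $\psi_1,\dots,\psi_{l-1}$ at $j$, and the region of $\tau_j-\tau_i$. Then $\psi_l$ holds at $i$ iff $\theta_l$, read as an LTL formula, holds at position $i$ of $W_l(i)$.

**(1) Cells.** A *slot* is a time interval $[n,n+1)$ with $n\in\mathbb Z$. We partition the positions into intervals called *cells*. The first $m$ and last $m$ positions of a cell are its *landmarks*. In a cell of size at most $2m$, every position is a landmark.

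**Lemma 4.2.** *Let $\rho$ satisfy the two bounds of Theorem 4.1(1). For each $0\le l\le r$ there is a partition $\mathcal P_l$ into cells such that:*

- *each cell lies in one slot, and each tied event forms a cell by itself;*
- *the letter and the truth values of $\psi_1,\dots,\psi_l$ are constant on each cell;*
- *each slot contains at most $N_l=(3B+1)\big(4m(2K+1)+1\big)^l$ cells.*

*Proof.* For $\mathcal P_0$, cut between slots, before each change, and on both sides of each tied event.

Given $\mathcal P_{l-1}$, let $i,i+1$ lie in one cell. They are not tied, so $\tau_i<\tau_{i+1}$. For integers $k$ with $|k|\le K$, put
$$J_k=[\tau_i+k,\ \tau_{i+1}+k].$$
Form $\mathcal P_l$ by cutting between $i$ and $i+1$ whenever some $J_k$ contains the timestamp of a landmark of $\mathcal P_{l-1}$.

We first count the new cuts in slot $n$. For fixed $k$, the intervals $J_k$ arising from that slot lie in slot $n+k$. They have positive length and disjoint interiors. Slot $n+k$ contains at most $2mN_{l-1}$ landmarks, and each lies in at most two of these intervals. So there are at most $4m(2K+1)N_{l-1}$ new cuts, which gives the bound $N_l$.

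Now suppose that no cut is made between $i$ and $i+1$. We compare $W_l(i)$ and $W_l(i+1)$ on each cell $E$ of $\mathcal P_{l-1}$.

If $E$ has no event in any $J_k$, then it contains neither $i$ nor $i+1$, and it has the same labels in both words.

Otherwise $E$ has an event in some $J_k$. This $k$ is unique, because $E$ and $J_k$ must lie in the same slot. The event is not a landmark, so $E$ has more than $2m$ events, none of them tied. As $J_k$ contains no landmark, the first $m$ events of $E$ lie before $J_k$ and the last $m$ lie after it. Hence, in both words, $E$ has the form
$$a^e\,b^{e'}\ \text{ if }k\ne0,\qquad a^e\,c\,b^{e'}\ \text{ if }k=0,\qquad\text{with }e,e'\ge m.$$
The letters $a,b,c$ are the same in both words. When $k=0$, the letter $c$ is at the position of evaluation.

By Lemma 2.1, $\psi_l$ has the same value at $i$ and $i+1$. ∎

**(2) Thinning.**

**Lemma 4.3.** *Delete from $\rho$ any set of events that are not landmarks of $\mathcal P_r$. Then every $\psi_l$ keeps its truth value at every remaining event.*

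*Proof.* We use induction on $l$. Fix a remaining event $i$. By the hypothesis, the new word $W_l(i)$ is the old one with the deleted positions erased.

Let $E$ be a cell that loses an event. It has no tied events, and its slot contains only one time of the form $\tau_i+k$ with $k\in\mathbb Z$. So $E\setminus\{i\}$ consists of a prefix and a suffix of $E$, possibly empty, each constantly labelled in $W_l(i)$.

If the prefix loses an event, it contains the first $m$ events of $E$, and these remain. The same holds for the suffix and the last $m$ events. Lemma 2.1 now applies. ∎

The first event is a landmark, so thinning a model gives a model. Thinning creates no changes and no ties, so both bounds are preserved. Keeping only landmarks leaves at most
$$2mN_r\le(B+1)\,2^{O(|\varphi|^2)}$$
events in each slot.

To stay in a regular language $R$, fix an accepting run of an automaton for $R$ with $q$ states. Between the two groups of landmarks in a cell, repeatedly delete factors on which the run makes a loop. At most $2m+q$ events remain in each cell. In either case it suffices to search for models with at most $V$ events per slot, where $V$ is exponential in the input.

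**(3) The algorithm.** Guess the model slot by slot, and store only the last $2K+1$ slots. For each event, guess its letter and the values of $\psi_1,\dots,\psi_r$. Also guess how its fractional part compares with 0 and with the stored fractional parts, allowing equality. By density of the reals, every consistent sequence of guesses is realised by a timed word.

For an event $i$ in the middle slot, this information gives the region of $\tau_j-\tau_i$ for each stored event $j$. All earlier events have region $(-\infty,-K)$, and all later events have region $(K,\infty)$. In particular we can recognise tied events and check both bounds.

For each $l$, take a nondeterministic automaton with $2^{O(|\varphi|)}$ states that accepts the words with a marked position satisfying $\theta_l$. Maintain two sets of its states:

- the states reachable on the discarded prefix, labelled with region $(-\infty,-K)$;
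- the states from which the unread suffix, labelled with region $(K,\infty)$, is accepted.

The first set is updated deterministically. The second is guessed, and each guess is checked against the next slot and the next guess. The last guess must be the set of final states.

These sets and the stored slots determine whether $\theta_l$ holds at position $i$ of $W_l(i)$. Check that the answer agrees with the guessed value of $\psi_l$. If all checks succeed, induction on $l$ shows that all guessed values are correct.

Pad the word with $K$ empty slots at each end, and run the automaton for $R$ alongside. Accept if all checks succeed and $\psi_r$ holds at the first event, which must be at time 0. The algorithm uses nondeterministic exponential space, so Savitch's theorem gives statement (1).

By Lemma 2.3(2), an open formula with a $B$-slow model has a tie-free one with the same untimed word. This gives statement (2).

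**(4) Hardness.** Consider a deterministic Turing machine using exponential space. Write its configurations one after another, each of length $H$, with $H$ given in binary. In this standard encoding, acceptance amounts to the existence of a word $c_0\cdots c_L$ over $\{1,\dots,s\}$ such that:

- $c_0\cdots c_H$ is a given prefix of polynomial length followed by blanks;
- $c_{j+H}=\delta(c_{j-1},c_j,c_{j+1})$ for $1\le j\le L-H$, for a given function $\delta$;
- $c_L$ is the accepting symbol $s$.

A *block* of a timed word is a maximal sequence of consecutive events whose successive gaps are below 1. We require each block to have at least two events. A block of size $n$ stands for the symbol $\min(n-1,s)$. The ends of blocks and their symbols are definable with $\mathsf O$, $\bar{\mathsf O}$ and the constants $\pm1$, and $\mathsf U$ leads from a block to the next.

To align the blocks we use the shrinking intervals of [12]. Require that:

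- the first block lasts less than 1;
- the first events of consecutive blocks are more than 3 apart;
- the last events of consecutive blocks are less than 3 apart.

Then block $j$ lies in $[3j,3j+1)$. From block $j$, the guard $T-x\in(3H-1,3H+1)$ selects exactly block $j+H$. From the first event, $T-x<3H+1$ selects exactly blocks $0,\dots,H$. So the three conditions on $c_0\cdots c_L$ are expressed by a formula $\chi$ of polynomial size, with no propositions and no endpoint 0.

Conversely, suppose that $c_0\cdots c_L$ exists. Let block $j$ extend from $3j+j\eta$ to $3j+\frac12-j\eta$, for small $\eta>0$. Enlarge the last block until the total length is that of a word in $R$. The timing conditions are strict, so a small perturbation gives a tie-free model of $\chi$.

By Lemma 2.3(1), $\chi^\circ$ is satisfiable over $R$ iff the machine accepts. This proves statement (3). ∎

### 4.2 Formulae That Need Dense Models

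Even without propositions, thinning cannot achieve polynomially many events per slot.

**Proposition 4.4.** *For each $d\ge1$ there is a satisfiable $\mathsf{OpTPTL}^1$ formula of size $O(d^2)$, with no propositions and only the constants $\pm1$, all of whose models have at least $2^d/(2d)$ events in some closed interval of length 1.*

*Proof.* We use $f,g,\lhd$ and $\nu$ from Section 3.2. The formula $\lambda=\nu\wedge\neg\mathsf O\nu$ identifies $f(i)$ when $x$ was frozen at $i$. Put
$$\xi_0=\mathsf{OOO}\neg\mathsf O\top,\qquad
\xi_{k+1}=x.\Diamond\big(\xi_k\wedge(\lambda\vee\mathsf{OO}\lambda)\big),\qquad
\xi_k'=\xi_k\vee\bar{\mathsf O}\bar{\mathsf O}\xi_k.$$
Each $\xi_k$ has size $O(k+1)$. Let $\chi_d$ say that $\xi_0$ holds somewhere and that, for all $k<d$, the following hold everywhere:

- (a) if $\xi_k$ holds, then the next three events exist, occur less than one time unit later, and falsify $\xi_k$;
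- (b) $\xi_k'\leftrightarrow\lhd\xi_{k+1}$.

Suppose that a model has $n$ events satisfying $\xi_k$ within a time span $D$. By (a), these events and their three successors form a sequence of $4n$ events on which $\xi_k'$ alternates. By (b), $\xi_{k+1}$ alternates on their $g$-images. Since $g$ is monotone, $2n$ distinct events satisfy $\xi_{k+1}$, within a span $D+2$. Hence every model has $2^d$ events within a span $2d$.

To build a model, take rows $d+1,d,\dots,0$, in this temporal order. Row $d+1$ has one event. Each row $k\le d$ has $2^{k+2}$ events, numbered from 0. Prescribe $f$ as follows.

- The event of row $d+1$ goes to the last event of row $d$.
- For $k<d$, event $4j$ of row $k+1$ goes to event $2j$ of row $k$. Events $4j+1$, $4j+2$ and $4j+3$ go to event $2j+1$.

To realise this, put row 0 in a short interval. Working backwards, put the preimages of each event $y$ at distinct times sufficiently soon after $\tau_y-1$. Shift the word to begin at time 0. It is tie-free.

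By induction, $\xi_k$ holds exactly at the events of row $k$ whose numbers are divisible by 4. Likewise $\xi_k'$ holds exactly at the even events of row $k$. The map $g$ sends each event of a row $k<d$ to its first preimage, and sends rows $d$ and $d+1$ to the first event. So (a) and (b) hold.

By Lemma 2.3(1), $\chi_d^\circ$ is the required formula. ∎

### 4.3 Expressiveness over Slow Words

**Theorem 4.5.** *From a closed 1-TPTL formula $\varphi$ and a bound $B$, one can compute a non-adjacent formula that agrees with $\varphi$ at every position of every tie-free $B$-slow word.*

*Proof.* We translate $\psi_1,\dots,\psi_r$ in turn. Let $u$ be the untimed word recording the letters and the values of $\psi_1,\dots,\psi_{l-1}$. Call the first $m$ and last $m$ positions of each maximal run of $u$ *beacons*. They are definable in LTL over the formulae already translated. Every beacon is a landmark of $\mathcal P_{l-1}$, so an interval of length 1 contains at most $4mN_{l-1}$ beacons.

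Fix a position $i$. As the word is tie-free, every other position $j$ has $\tau_j-\tau_i$ in an open region. The open regions therefore cut the two sides of $i$ into consecutive, possibly empty, pieces. The *profile* of this cutting records, for each bounded region $(k,k+1)$:

- the number of beacons in its piece;
- the size of its piece, truncated at $m$.

There are finitely many profiles, and each is definable by a non-adjacent formula. Indeed, "at least $n$ beacons lie in $(k,k+1)$" needs one freeze quantifier, $n$ nested eventualities, and only the interval $(k,k+1)$. The same holds for counting events.

We claim that $u$, $i$ and the profile determine the truth of $\theta_l$. Take two cuttings of $u$ around $i$ with the same profile, whether or not they come from timestamps. Counting outwards from $i$ shows that corresponding pieces $X,X'$ contain the same beacons. By Lemma 2.1 it suffices to show, for every maximal run $D$, that
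$$\min(m,|X\cap D|)=\min(m,|X'\cap D|).$$

Both positions beside a boundary between runs are beacons. So $X$ meets two runs iff $X'$ does. If they do, or if they are outermost pieces, then $X\cap D$ and $X'\cap D$ are prefixes or suffixes of $D$. The truncated size of such a set equals its truncated number of beacons, and the equality follows.

Otherwise each of $X,X'$ lies within one run, and their truncated sizes agree by the profile. If they are nonempty, they share a beacon or lie between the same two consecutive beacons. So they lie in the same run, and the claim is proved.

For a fixed profile, the statement "some cutting with this profile makes $\theta_l$ true at $i$" is first-order over $u$. By Kamp's theorem it is expressible in LTL. Conjoin it with the formula for the profile, and take the disjunction over all profiles. The result is a non-adjacent translation of $\psi_l$. ∎

Let $\Sigma_0\subseteq\Sigma$. Call a formula *partially adjacent outside $\Sigma_0$* if it becomes partially adjacent when its freeze subformulae that mention only propositions of $\Sigma_0$ are treated as atoms.

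**Corollary 4.6.** *Let $\varphi\in\mathsf{OpTPTL}^1$ be partially adjacent outside $\Sigma_0$. Given $B$, it is decidable whether $\varphi$ has a model whose restriction to $\Sigma_0$ is $B$-slow.*

*Proof.* The perturbation in Lemma 2.3(2) also preserves slowness of the restriction to $\Sigma_0$. So it suffices to look for tie-free models. On these, Theorem 4.5 replaces each maximal freeze subformula over $\Sigma_0$ by a non-adjacent one. The resulting formula is partially adjacent.

It remains to express the two conditions on models. Slowness says that no change of the $\Sigma_0$-letter is followed by $B$ further changes within $[0,1]$, which is non-adjacent. Tie-freeness is
$$\bigwedge_{k=0}^{K}\Box^{\mathsf{ns}}\neg\,x.\Diamond(T-x\in[k,k]),$$
or equivalently the same formula with $\bar\Diamond$ and $[-k,-k]$. Choose the version whose adjacency has the permitted sign. Conjoin both conditions and apply Theorem 2.2. ∎

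For $\Sigma_0=\emptyset$ there is no restriction on the models. Thus, for open formulae, Theorem 2.2 remains true when subformulae without propositions may be adjacent in both directions.

## 5. Conclusion

Over finite timed words, two features of models can each make 1-TPTL undecidable: frequent integer distances and frequent changes of letter. Bounding the rates of both brings satisfiability into EXPSPACE. Openness removes the need to bound the first. The lower bound of [12] rests on the second, and a single alternating proposition is enough for it.

We have not treated infinite words. We also leave open the exact complexity of $\mathsf{OpTPTL}^1$ over one letter when only the constants $\pm1$ are allowed, since our EXPSPACE-hardness proof uses binary constants.

## References

1. S. Adams, J. Ouaknine, J. Worrell. Undecidability of universality for timed automata with minimal resources. FORMATS 2007.
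2. R. Alur, T. Feder, T. A. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43(1), 1996.
3. R. Alur, T. A. Henzinger. Real-time logics: complexity and expressiveness. *Inf. Comput.* 104(1), 1993.
4. R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
5. D. Brand, P. Zafiropulo. On communicating finite-state machines. *J. ACM* 30(2), 1983.
6. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
7. D. Figueira, L. Segoufin. Future-looking logics on data words and trees. MFCS 2009.
8. C. A. Furia, M. Rossi. MTL with bounded variability: decidability and complexity. FORMATS 2008.
9. D. Gabelaia, A. Kurucz, F. Wolter, M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. *Ann. Pure Appl. Logic* 142, 2006.
10. T. A. Henzinger, J.-F. Raskin. Robust undecidability of timed and hybrid systems. HSCC 2000.
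11. S. N. Krishna, K. Madnani, M. Mazo Jr., P. K. Pandya. Generalizing non-punctuality for timed temporal logic with freeze quantifiers. FM 2021. arXiv:2105.09534.
12. S. N. Krishna, K. Madnani, A. Nag, P. K. Pandya. Openness and partial adjacency in one variable TPTL. arXiv:2411.00117, 2024.
13. S. N. Krishna, K. Madnani, P. K. Pandya. Making metric temporal logic rational. MFCS 2017. Full version: arXiv:1705.01501.
14. A. Kučera, J. Strejček. The stuttering principle revisited. *Acta Informatica* 41, 2005.
15. K. Madnani, S. N. Krishna, P. K. Pandya. On the decidability and complexity of some fragments of metric temporal logic. arXiv:1305.6137, 2013.
16. K. Madnani, S. N. Krishna, P. K. Pandya. Partially punctual metric temporal logic is decidable. TIME 2014.
17. J. Ouaknine, J. Worrell. On the decidability of metric temporal logic. LICS 2005.
18. A. Rabinovich. A proof of Kamp's theorem. *Log. Methods Comput. Sci.* 10(1), 2014.
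19. S. Schmitz. Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
20. T. Wilke. Specifying timed state sequences in powerful decidable logics and timed automata. FTRTFT 1994.
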